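\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\ber}{Ber}
\DeclareMathOperator{\bin}{Bin}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\err}{err}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vecv}{\mathbf{v}}
\newcommand{\vecx}{\mathbf{x}}
\newcommand{\matG}{\mathbf{G}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\mcA}{\mathcal{A}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Error Bounds for Stochastic Block Codes\\ via Collision Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient codes allow a distributed learning system to estimate a sum of gradients without waiting for its slowest machines. Charles and Papailiopoulos introduced stochastic block codes for this purpose, and their main theorem bounds the decoding error under random stragglers. That theorem is false as stated. In this work, we give a counterexample and a short proof of a corrected theorem, in which the factor $14\sqrt{\ln(k)\gamma/s}$ of the original bound is replaced by $6$. The proof splits the error into two counts, and applies Markov's inequality to one and Chebyshev's inequality to the other. It gives the original bound whenever that factor is at least $6$, under fewer hypotheses. We also find the asymptotically sharp range of parameters in which the original bound is true, and we remove a logarithmic factor from the companion bound for dense codes.
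\end{abstract}

\section{Introduction}

When a gradient computation is shared among many machines, a few slow ones, known as {\it stragglers}, can hold up every iteration. Gradient coding \cite{tandon} assigns each task to several machines, so that the gradient can be recovered from those that finish first. Far less redundancy is needed if an approximate gradient is acceptable, as was shown with expander graphs in \cite{raviv} and with fractional repetition codes (FRCs) and Bernoulli gradient codes (BGCs) in \cite{cpe}.

Charles and Papailiopoulos \cite{cp} proposed {\it stochastic block codes} (SBCs), a family that contains both FRCs and BGCs, together with a fast decoder. Later work has studied lower bounds on the computational load \cite{wang}, optimal decoding \cite{glasgow}, and codes for adversarial stragglers based on block designs and their random analogues \cite{kadhe,jiang}. We are not aware of any other proof or correction of the error bounds in \cite{cp}.

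The main theorem of \cite{cp} concerns SBCs that are sparse perturbations of an FRC. The argument given there estimates the largest entry of the error vector, estimates the size of its support in two separate cases, and multiplies the results. The question we address is whether the error can be bounded more directly.

\subsection{Our Contributions}

The main theorem of \cite{cp} cannot be proved in its stated generality, since it has counterexamples (Proposition~\ref{prop:false}). Our main result, Theorem~\ref{thm:main}, is a corrected version that holds for all the parameters allowed in \cite{cp}. Its proof has no case analysis and needs no bound on the largest entry. We recover the original inequality, with its original constants, in an explicit range for every number of nodes (Corollary~\ref{cor:original}), and up to the thresholds where it becomes false when the number of nodes is large (Theorem~\ref{thm:range}). Finally, we prove a stronger form of the second error bound of \cite{cp}, using Chebyshev's inequality in place of the vector Bernstein inequality (Theorem~\ref{thm:dense}).

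The reduction to independent rows is taken from \cite{cp}, and the estimate that every block contains a non-straggler comes from \cite{cpe,cp}. The exponential moment step is the usual Chernoff argument. Controlling a squared $\ell_2$ norm through the variance of a collision count is a standard idea in distribution testing, going back to Goldreich and Ron \cite{gr}; see \cite{skorski} for higher moments. What we add is the observation that, for SBCs, the variance of the collision count is small enough to give failure probability $1/k$ by itself.

\section{Preliminaries}

Vectors and matrices are written in bold, and $\ones_k\in\RR^k$ is the vector of ones. We write $(x)_j=x(x-1)\cdots(x-j+1)$. If $X$ is a sum of independent Bernoulli variables with means $p_1,\ldots,p_n$, then $(X)_j$ counts ordered $j$-tuples of distinct successes. Hence
\begin{equation}\label{eq:factorial}
\EE[(X)_j]=\sum_{i_1,\ldots,i_j\text{ distinct}}p_{i_1}\cdots p_{i_j}\leq(\EE X)^j.
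\end{equation}

\subsection{Gradient Codes}

A master node wants the sum of $k\geq2$ functions $f_1,\ldots,f_k$ and has $k$ compute nodes available. A gradient code is given by a $k\times k$ {\it function assignment matrix} $\matG$, where node $j$ returns $y_j=\sum_i\matG_{i,j}f_i$. Only a set $T$ of $r$ nodes, the non-stragglers, reply in time. The master chooses $\vecv\in\RR^k$ supported on $T$ and forms $\sum_j\vecv_jy_j=\sum_i(\matG\vecv)_if_i$. The error of this choice is
$$\err(\vecv):=\|\matG\vecv-\ones_k\|_2^2.$$

\section{Stochastic Block Codes}

We recall the construction of \cite{cp}. Let $s$ divide $k$, put $m=k/s$, and partition $\{1,\ldots,k\}$ into blocks $S_1,\ldots,S_m$ of size $s$. Fix $0\leq q\leq p\leq1$. The entries of $\matG$ are independent, with $\matG_{i,j}\sim\ber(p)$ if $i$ and $j$ lie in the same block and $\matG_{i,j}\sim\ber(q)$ otherwise. The choice $p=1$, $q=0$ gives an FRC, and $p=q$ gives a BGC.

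\subsection{Decoding}

Let $\beta=p+(m-1)q$ if this number is at least $2$, and let $\beta=1$ otherwise. {\it Stochastic block decoding} picks one index uniformly at random from each non-empty set $T\cap S_j$. It returns the vector $\vecv$ that equals $1/\beta$ at the chosen indices and $0$ elsewhere. From now on, $\vecv$ denotes this vector.

\subsection{Random Stragglers}\label{sec:random}

Let $T$ be a uniformly random set of $r$ nodes, independent of $\matG$. Probabilities are taken over $\matG$, $T$ and the choices of the decoder. We begin with the sparse regime, where $q=\gamma/k$ and $0\leq\gamma<s$. Define
\begin{align*}
\mu&=\gamma/s, & \alpha&=1-p+\mu,\\
c&=14\sqrt{\mu\ln k}, & M&=\max\{k\alpha,\,3\ln k\}.
\end{align*}
In this notation, the main theorem of Charles and Papailiopoulos \cite[Theorem IV.1]{cp} asserts that the hypotheses
\begin{equation}\label{eq:hyp}
s\geq 2\ln(k)k/r,\qquad 1-p\leq k^{-2},\qquad \gamma<s
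\end{equation}
imply
\begin{equation}\label{eq:claim}
\PP\big(\err(\vecv)\leq cM\big)\geq1-\frac4k.
\end{equation}
However, $\err(\vecv)$ is an integer in this regime, and $cM$ can be less than $1$ when the error is often non-zero.

\begin{prop}\label{prop:false}
Suppose that $k\geq10^7$, $2\ln(k)k/r\leq s<k$, $p=1$ and $\gamma=s/k$. Then \eqref{eq:hyp} holds, but $cM<1$ and $\PP(\err(\vecv)\geq1)>\frac13$. In particular, \eqref{eq:claim} is false.
\end{prop}

One such choice is $k=10^7$, $r=k/2$, $s=100$. In these examples $cM\to0$ as $k\to\infty$, so no larger constant in place of $14$ would help. They also contradict the bound $O(\ln^2(k)/\sqrt k)$ of \cite[Corollary IV.2]{cp}.

Two steps of the argument in \cite{cp} fail. Let $\vecx=\matG\vecv-\ones_k$. Lemma A.3 there obtains $\|\vecx\|_\infty\leq c/2$ from a Chernoff bound used outside its range; for $c<2$ this would force $\vecx$ to vanish. The last step then bounds $\|\vecx\|_2^2$ by the size of the support times $\|\vecx\|_\infty$, where $\|\vecx\|_\infty^2$ is needed. The following theorem avoids both steps and replaces $c$ by a constant.

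\begin{theorem}\label{thm:main}
Suppose that $s\geq2\ln(k)k/r$ and $q=\gamma/k$ with $\gamma<s$. Then with probability at least $1-\frac3k$,
$$\err(\vecv)\leq(e+\sqrt7)\,k\alpha+\ln k\leq 6M.$$
\end{theorem}

The hypothesis $1-p\leq k^{-2}$ is not needed. The proof, like all others, is given in the appendix. Comparing $c$ with $6$ gives the following corollary.

\begin{cor}\label{cor:original}
Suppose that \eqref{eq:hyp} holds. Then \eqref{eq:claim} holds with $\max\{c,6\}$ in place of $c$. In particular, \eqref{eq:claim} holds as stated whenever $\gamma\geq s/(5\ln k)$.
\end{cor}

For $p=1$ and $\gamma\leq3\ln(k)s/k$, Theorem~\ref{thm:main} gives $\err(\vecv)\leq18\ln k$, which corrects \cite[Corollary IV.2]{cp}.

It remains to ask what is left of \eqref{eq:claim} when $c<6$. Put
$$\rho=1-s/k,\qquad a=1-p+\rho\mu.$$
The next theorem is not needed for the results above. It shows that for large $k$ the answer depends on two thresholds.

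\begin{theorem}\label{thm:range}
For each $\epsilon\in(0,1)$ there is a $k_0$ such that the following statements are true whenever $k\geq k_0$ and \eqref{eq:hyp} holds.
\begin{enumerate}
\item If $c\geq(1+\epsilon)\rho$ or $k^2a\leq4-\epsilon$, then \eqref{eq:claim} holds.
\item If $c\leq(1-\epsilon)\rho$ and $k^2a\geq4+\epsilon$, then \eqref{eq:claim} fails.
\end{enumerate}
\end{theorem}

For example, let $p=1$ and $s=o(k)$. Up to factors $1+o(1)$ at the endpoints, \eqref{eq:claim} fails exactly when
$$\frac{4}{k^2}<\frac\gamma s<\frac{1}{196\ln k}.$$

We turn to the dense regime, where the decoder rescales its output. Let $\sigma^2=p(1-p)+(m-1)q(1-q)$.

\begin{theorem}\label{thm:dense}
Suppose that $s\geq2\ln(k)k/r$ and $(m-1)q(1-q)\geq\ln k$. Then with probability at least $1-\frac2k$,
$$\err(\vecv)\leq\frac{3k\sigma^2}{\beta^2}\leq\frac{3s^2\sigma^2}{kq^2}.$$
\end{theorem}

This implies \cite[Theorem IV.3]{cp}, which has the same hypotheses and probability, with $16\ln k$ in place of $3$.

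\section{Conclusion}

We showed that the error of a sparse SBC under random stragglers is $O(k\alpha+\ln k)$, using one exponential moment and one variance. This corrects the main theorem of \cite{cp}, and improves it by a factor of order $\sqrt{\ln k}$ when $\gamma/s$ is a positive constant.

For $c<6$, we have not decided the original inequality \eqref{eq:claim} when $k$ is small or when the parameters lie in the narrow windows excluded from Theorem~\ref{thm:range}. The corrected bound holds in those cases too. Our upper bounds also apply to optimal decoding, whose error is never larger, and it would be interesting to know how much they can be improved there.

\appendices

\section{Proof of Main Results}

Here we prove the statements of Section~\ref{sec:random}. Let $\mcA$ be the event that $T$ meets every block. As in \cite{cpe,cp}, we start by checking that $\mcA$ is likely.

\begin{lemma}\label{lem:blocks}
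If $s\geq2\ln(k)k/r$, then $\PP(\mcA^c)\leq\frac1{sk}$.
\end{lemma}

\begin{IEEEproof}
Draw the elements of $T$ one at a time. Given that the earlier draws missed $S_j$, the next one misses it with probability at most $1-s/k$. A union bound over the blocks gives $\PP(\mcA^c)\leq me^{-rs/k}\leq mk^{-2}=\frac1{sk}$.
\end{IEEEproof}

For the rest of the appendix, we condition on a set $T$ for which $\mcA$ holds and on the choices of the decoder. These are independent of $\matG$. We account for $\PP(\mcA^c)$ separately in each proof.

Among the $m$ chosen columns, row $i$ has one $\ber(p)$ entry, which we write as $1-D_i$, and $m-1$ entries of type $\ber(q)$, whose sum we call $Y_i$. The $2k$ variables $D_i\sim\ber(1-p)$ and $Y_i\sim\bin(m-1,q)$ are independent, and
\begin{equation}\label{eq:row}
(\matG\vecv)_i=(1-D_i+Y_i)/\beta.
\end{equation}
In the sparse regime, $\EE Y_i=(m-1)q=\rho\mu\leq\mu<1$. Hence $\beta=1$ and
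\begin{equation}\label{eq:err}
\err(\vecv)=\sum_{i=1}^k(Y_i-D_i)^2.
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We have $(Y_i-D_i)^2\leq D_i+Y_i^2=D_i+Y_i+(Y_i)_2$. Therefore $\err(\vecv)\leq N+C$, where
$$N=\sum_{i=1}^k(D_i+Y_i),\qquad C=\sum_{i=1}^k(Y_i)_2.$$

The variable $N$ is a sum of independent Bernoulli variables, and $\EE N\leq k\alpha$. Since $1+(e-1)t\leq e^{(e-1)t}$, we get $\EE e^N\leq e^{(e-1)k\alpha}$. By Markov's inequality,
\begin{equation}\label{eq:N}
\PP\big(N>(e-1)k\alpha+\ln k\big)\leq\frac1k.
\end{equation}

By \eqref{eq:factorial} and the identity $((y)_2)^2=(y)_4+4(y)_3+2(y)_2$, we have $\EE C\leq k\mu^2\leq k\mu$ and
$$\var C\leq k(\mu^4+4\mu^3+2\mu^2)\leq7k\mu^2.$$
By Chebyshev's inequality (or trivially, if $\mu=0$),
\begin{equation}\label{eq:C}
\PP\big(C>(1+\sqrt7)k\mu\big)\leq\frac1k.
\end{equation}

Since $\mu\leq\alpha$, Lemma~\ref{lem:blocks}, \eqref{eq:N} and \eqref{eq:C} give $\err(\vecv)\leq(e+\sqrt7)k\alpha+\ln k$ with probability at least $1-\frac3k$. This bound is at most $(e+\sqrt7+\frac13)M\leq6M$.
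\end{IEEEproof}

Corollary~\ref{cor:original} follows because $14/\sqrt5>6$.

In this proof, $N$ counts the entries of the chosen columns that differ from those of an FRC, and $C$ counts collisions, that is, ordered pairs of off-block ones in the same row. The reason to separate them is that Chebyshev's inequality at failure probability $1/k$ costs $\sqrt k$ standard deviations. For $\sum_iY_i^2$ this cost has order $k\sqrt\mu$, which is too much for small $\mu$. A collision needs two ones, so for $C$ the cost is only $O(k\mu)$.

We next verify the counterexample.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:false}]
Here $\alpha=\mu=1/k$, so $cM=42(\ln k)^{3/2}/\sqrt k$. This is less than $0.87$ at $k=10^7$ and decreases from there on. Since $p=1$, \eqref{eq:err} gives $\err(\vecv)\geq\sum_iY_i$. This sum is binomial with mean $k\rho\mu=\rho$, and $\rho\geq\frac12$ because $s$ is a proper divisor of $k$. It therefore vanishes with probability at most $e^{-1/2}$. By Lemma~\ref{lem:blocks}, the unconditional probability that $\err(\vecv)\geq1$ is at least $(1-\frac1k)(1-e^{-1/2})>\frac13$.
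\end{IEEEproof}

To locate the thresholds, we need the leading constant of the error. A fourth moment gives the upper bound, and counting rows with a single altered entry gives the lower bound.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:range}]
Fix $\epsilon$. All asymptotic notation is for $k\to\infty$, uniformly in the other parameters. Since $s\geq2\ln k$, Lemma~\ref{lem:blocks} gives $\PP(\mcA^c)=o(1/k)$. Removing the conditioning thus changes each probability below by $o(1/k)$, which affects none of the conclusions.

{\it Part 1.} If $k^2a\leq4-\epsilon$, then
$$\PP(\err(\vecv)>0)\leq\PP(N\geq1)\leq\EE N=ka\leq\frac{4-\epsilon}{k},$$
and \eqref{eq:claim} follows. This covers $s=k$, for which $k^2a\leq1$. In the rest of the proof we may therefore assume $\rho\geq\frac12$.

Suppose now that $c\geq(1+\epsilon)\rho$. Then $c\geq\frac12$, so $\mu\geq1/(784\ln k)$. Let $Z_i=Y_i^2-\EE Y_i^2$. Each moment of $Y_i$ is a fixed linear combination of its factorial moments, which lie in $[0,1]$ by \eqref{eq:factorial}. Hence $\EE Z_i^4\leq K$ for an absolute constant $K$, and
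$$\EE\Big(\sum_iZ_i\Big)^4=k\,\EE Z_1^4+3k(k-1)(\EE Z_1^2)^2\leq3Kk^2.$$
By Markov's inequality, $\sum_iZ_i\leq(3Kk^3)^{1/4}$ except with probability $\frac1k$. Also, all the $D_i$ vanish except with probability $k(1-p)\leq\frac1k$. Since $\EE Y_i^2\leq\rho\mu+\mu^2$ and $M\geq k\mu$, with probability at least $1-\frac2k$ we have
$$\frac{\err(\vecv)}{cM}\leq\frac\rho c+\frac\mu c+\frac{(3K)^{1/4}}{c\mu k^{1/4}}.$$
The three terms are at most $1/(1+\epsilon)$, $1/(14\sqrt{\ln k})$ and $O(k^{-1/4}\ln k)$. Their sum is less than $1$ for large $k$.

{\it Part 2.} Since $c<1$, we have $\mu<1/(196\ln k)$ and so $a=o(1)$. Let $X_i=D_i+Y_i$, which has mean $a$, and let $H$ be the number of rows with $X_i=1$. By \eqref{eq:err}, $\err(\vecv)\geq H$. We have $H\sim\bin(k,\theta)$, where $\theta=\PP(X_1=1)$. The function $x-(x)_2$ equals $1$ at $x=1$ and is at most $0$ at every other integer. By \eqref{eq:factorial},
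$$\theta\geq\EE[X_1-(X_1)_2]\geq a-a^2=(1-o(1))a.$$

If $cM<1$, then \eqref{eq:claim} fails because
$$\PP(\err(\vecv)>cM)\geq1-e^{-k\theta}\geq\frac{4+\epsilon-o(1)}{k}.$$

If $cM\geq1$, then $\mu>k^{-3/4}$ for large $k$, since otherwise $cM=O(k^{-1/8}\sqrt{\ln k})$. It follows that $M=(1+o(1))k\mu$ and $k\theta\geq(1-o(1))k\rho\mu\to\infty$. Therefore $cM\leq(1-\epsilon/2)k\theta$ for large $k$. As $\var H\leq k\theta$, Chebyshev's inequality gives
$$\PP(\err(\vecv)\leq cM)\leq\PP(H\leq cM)\leq\frac{4}{\epsilon^2k\theta}=o(1),$$
so \eqref{eq:claim} fails here as well.
\end{IEEEproof}

In the dense regime, Chebyshev's inequality can be applied to the error without splitting it.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dense}]
Since $q(1-q)\leq\frac14$, the hypothesis gives $k\geq m\geq1+4\ln k$, which rules out $2\leq k\leq10$. Hence $(m-1)q$ and $\sigma^2$ are both at least $\ln k>2$, and the decoder uses $\beta=p+(m-1)q$.

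By \eqref{eq:row}, $\beta^2\err(\vecv)=\sum_iW_i^2$, where the variables $W_i=1-D_i+Y_i-\beta$ are independent with mean $0$ and variance $\sigma^2$. Each $W_i$ is a sum of independent centered variables $\xi_1,\ldots,\xi_m$ with $|\xi_j|\leq1$, so
$$\EE W_i^4\leq\sum_j\EE\xi_j^4+3\sigma^4\leq\sigma^2+3\sigma^4\leq4\sigma^4.$$
Thus $\sum_iW_i^2$ has mean $k\sigma^2$ and variance at most $4k\sigma^4$. By Chebyshev's inequality, it exceeds $3k\sigma^2$ with probability at most $\frac1k$. Together with Lemma~\ref{lem:blocks}, this proves the first inequality. The second holds because $p\geq q$ gives $\beta\geq kq/s$.
\end{IEEEproof}

\end{document}
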